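\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The Power of the Best-Path Test for Detecting a Hidden Trail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized likelihood ratio test (GLRT) for detecting an anomalous path in a noisy planar lattice, whose power was left open by Arias-Castro, Cand\`es, Helgason and Zeitouni in 2008. For both Gaussian and exponential noise we identify its minimax threshold exactly: it is a positive constant, although a linear test detects vanishing signals. For exponential noise we also prove that the GLRT detects no path at all at any polynomially small signal strength. Under the uniform prior on paths of length $n$ its threshold is therefore $n^{-o(1)}$, while the optimal threshold is $n^{-1/4}$.
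\end{abstract}

\section{Introduction}

Detecting a structured anomaly in a noisy network is a basic task in statistical learning. One observes a number at each vertex of a graph and must decide whether the mean is elevated on some unknown set from a given class. The usual procedure is to score every candidate set and reject when the best score is large. This is the {\em scan statistic}, or {\em generalized likelihood ratio test} (GLRT). It is near-optimal for many classes of sets \cite{ACD}, but it is hard to analyze when the class is exponentially large and its members overlap heavily \cite{ABDL}.

The model case is the ``trail of evidence'' problem of Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ}. Here the candidates are the $2^n$ directed paths of length $n$ in a planar lattice, and the mean along one of them may be raised by $\mu$. The GLRT statistic is the weight of the heaviest path. A shortest path algorithm computes it in linear time, and statistics of this kind are used to detect chirps \cite{CCH}. It is shown in \cite{ACHZ} that simple linear tests detect every path once $\mu\gg(\log n)^{-1/2}$, and detect a uniformly random path once $\mu\gg n^{-1/4}$. Two questions about the GLRT are raised in \cite[\S 7]{ACHZ}. Is it anywhere near minimax optimal? Does it fall short of $n^{-1/4}$ under the uniform prior?

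Information-theoretic lower bounds cannot answer these questions, because in the relevant range of $\mu$ the hypotheses {\em are} distinguishable. One has to show that a planted path moves one particular statistic by less than its own fluctuations. We obtain the following results.

\begin{enumerate}
\item We settle the minimax question for Gaussian and for exponential noise. Let $\mu_*>0$ be the amount per step by which the heaviest path in pure noise beats a fixed path. The minimax risk of the GLRT tends to $0$ if $\mu>\mu_*$, and is at least $1-\mu/\mu_*-o(1)$ if $\mu<\mu_*$. In particular the GLRT is powerless whenever $\mu\to0$.

\item We settle the Bayesian question for exponential noise. If $\mu\le\exp(-C\sqrt{\log n\log\log n})$, then the GLRT is powerless against {\em every} path, and hence under every prior. For Gaussian noise this second question remains open.

\item As a by-product, we give an explicit superpolynomial bound in the slow bond problem, which strengthens a theorem of Sarkar, Sly and Zhang \cite{SSZ}.
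\end{enumerate}

The model and the earlier literature are described in \S\ref{sec:defs}. The minimax threshold is found in \S\ref{sec:minimax}. In \S\ref{sec:near} we study nearly optimal paths in pure noise, and in \S\ref{sec:any} we apply this to arbitrary planted paths.

\section{Definitions and Notation}\label{sec:defs}

We write $c,C$ for positive constants that may change from line to line, and we assume that $n$ is large. We put $\ell=\lceil\log^2n\rceil$. An event is {\em overwhelming} if its complement has probability $O(n^{-A})$ for every $A$, uniformly in its parameters. An intersection of polynomially many overwhelming events is overwhelming.

\subsection{Data Model}

The lattice consists of the vertices $(t,x)\in\mathbb{Z}^2$ with $t+x$ even. We call $t$ the {\em time}. A {\em path} is a sequence of vertices $(t,\pi_t)$ over an interval of times, with $|\pi_{t+1}-\pi_t|=1$. Its {\em slope} on $[s,t]$ is $(\pi_t-\pi_s)/(t-s)$. Let $\mathcal{P}_n$ be the set of paths from $o=(0,0)$ to time $n$.

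Let $(\omega_v)$ be i.i.d.\ weights on the lattice. Under the null hypothesis we observe $Y=\omega$. Under the alternative there is an unknown $\gamma\in\mathcal{P}_n$, and we observe
\begin{align*}
Y_v&=\omega_v+\mu\mathbf{1}_{\{v\in\gamma\}}, & \omega_v&\sim N(0,1) &&\text{(Gaussian model)},\\
Y_v&=\omega_v\,(1+\mu\mathbf{1}_{\{v\in\gamma\}}), & \omega_v&\sim\mathrm{Exp}(1) &&\text{(exponential model)}.
\end{align*}
In both models the mean on $\gamma$ is raised by $\mu>0$. Only vertices reachable from $o$ are observed; the other weights are auxiliary.

\subsection{The Best-Path Test}

In both models the likelihood ratio of a path is an increasing function of its total weight. The GLRT therefore rejects when $\max_{\pi\in\mathcal{P}_n}\sum_{v\in\pi}Y_v$ exceeds a threshold $\tau$. We denote this maximum by $M_0$ under the null and by $M_\gamma$ under the alternative $\gamma$. Both are built from the same $\omega$, so $M_\gamma\ge M_0$, and $M_\gamma$ is nondecreasing in $\mu$. The minimax risk of the GLRT, and its risk under a prior $\Pi$ on $\mathcal{P}_n$, are
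\begin{align*}
\mathcal{R}_n(\mu)&=\inf_\tau\Big\{\PP(M_0>\tau)+\max_{\gamma\in\mathcal{P}_n}\PP(M_\gamma\le\tau)\Big\},\\
\mathcal{R}^\Pi_n(\mu)&=\inf_\tau\Big\{\PP(M_0>\tau)+\EE_{\gamma\sim\Pi}\,\PP(M_\gamma\le\tau)\Big\}.
\end{align*}
The test is {\em powerful} if its risk tends to $0$ and {\em powerless} if its risk tends to $1$.

\subsection{Passage Times}

Let $G(u,v)$ be the largest $\omega$-weight of a path from $u$ to $v$, not counting the first vertex. It equals $-\infty$ if there is no such path. A maximizer is called a {\em geodesic}. The {\em deficit} of a path $\pi$ on $[s,t]$ is
$$
G\big((s,\pi_s),(t,\pi_t)\big)-\sum_{s<j\le t}\omega_{(j,\pi_j)}\ \ge 0.
$$
By superadditivity, the deficit on a subinterval is at most the deficit on the whole interval. We shall use four known facts. Put $\varphi(\sigma)=1+\sqrt{1-\sigma^2}$.

\begin{theorem}[Known results]\label{thm:known}
The following hold in the exponential model.
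\begin{enumerate}
\item[(a)] {\rm(\cite{LR}; see \cite[Theorem 4.1]{BGZ}.)} Let $v-u=(t,x)$ with $t\geq1$, and let $y\ge0$. Except with probability $Ce^{-cy}$,
\begin{align*}
|G(u,v)-t\varphi(x/t)|&\le yt^{1/3} &&\text{if } |x|\le0.98t,\\
G(u,v)&\le1.3t+yt^{1/3} &&\text{otherwise.}
\end{align*}
\item[(b)] {\rm(\cite{BCS}.)} Let $0<\rho<1$. Let $h$ be a function on the vertices at time $s$, independent of $\omega$. Suppose its increments are i.i.d.\ copies of $E/(1-\rho)-E'/\rho$, where $E,E'$ are independent $\mathrm{Exp}(1)$ variables. Then at every later time the increments of $v\mapsto\max_u\{h(u)+G(u,v)\}$ are i.i.d.\ with the same law.
\item[(c)] {\rm(\cite[Theorem 3.10]{BHS}.)} Let $R$ be even, and let $I,I'$ be intervals of length $R^{2/3}$ whose centers differ by at most $R/2$. The expected number of vertices at time $R/2$ that lie on some geodesic from $\{0\}\times I$ to $\{R\}\times I'$ is at most $C$.
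\item[(d)] {\rm(\cite{BZ}.)} $(M_0-2n)/n^{1/3}$ converges in law to a continuous distribution, a rescaled GOE Tracy--Widom law.
\end{enumerate}
\end{theorem}

The sources state (a) for rectangles of bounded aspect ratio. Its second line follows by enlarging a thin rectangle to one with sides $t$ and $\lceil t/100\rceil$. For (c), the source gives a stretched exponential tail for the number of distinct middle thirds of these geodesics, and we need only the mean.

\subsection{Prior work}

The problem was introduced in \cite{ACHZ}, where the results quoted above are proved for Gaussian noise and then extended to exponential families. That paper also shows that the GLRT is optimal on the binary tree. Chatterjee and Zeitouni \cite{CZ} treat an unknown starting point, using a polynomial statistic. We know of no earlier lower bound for the Gaussian GLRT on the lattice beyond those that hold for all tests.

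The earlier evidence about the GLRT comes from solvable models, and it points in both directions. A weak enough defect on the boundary leaves the limit law of certain passage times unchanged \cite{BR,BBP}. The result of \cite{BR} is cited in \cite{ACHZ} as a hint that the GLRT is suboptimal, and such boundary defects are behind our choice of path in \S\ref{sec:minimax}. Our argument there needs no exact formulas. In the other direction, Basu, Sidoravicius and Sly \cite{BSS} solved the slow bond problem by showing that any fixed reinforcement of the line $x=0$ increases the passage time by order $n$.

The work closest to \S\S\ref{sec:near}--\ref{sec:any} is that of Sarkar, Sly and Zhang \cite{SSZ}, who show that this increase per step vanishes faster than any power of $\mu$. We take from them the strategy of inducting over scales while controlling how often near-geodesics visit the defect. The two results are compared in \S\ref{sec:compare}. Comparison with stationary profiles by path crossing is a standard tool \cite{BCS,CP}. Building disjoint annuli from the single-linkage tree of a point set is a technique from critical percolation; see \cite{Kiss}.

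\section{The Minimax Threshold of the GLRT}\label{sec:minimax}

This section covers both models. Define
$$
g=\lim_{t\to\infty,\ t\text{ even}}\frac{\EE\,G(o,(t,0))}{t},\qquad \mu_*=g-\EE\,\omega_o .
$$
By superadditivity the limit exists and equals the supremum. In the exponential model $g=2$ and $\mu_*=1$. In the Gaussian model $\pi^{-1/2}\le\mu_*\le\sqrt{2\log2}$. This follows from part 1 of the next lemma, using the greedy path for the lower bound and a union bound for the upper bound.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $M_0/n\to g$ in probability.
\item For every $\epsilon>0$ and all even $t\le k$, we have $\PP\big(G(o,(t,0))\le gt-\epsilon k\big)\le C_\epsilon e^{-\sqrt k}$.
\item For every fixed $z$, we have $\sup_\tau\PP(|M_0-\tau|\le z)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the exponential model all three parts follow from Theorem \ref{thm:known}(a),(d).

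In the Gaussian model, a passage time of duration $t$ deviates from its mean by $y$ with probability at most $2e^{-y^2/2t}$. This gives part 2 and the lower bound in part 1. By reflection and superadditivity, $2\EE\,G(o,(n,x))\le\EE\,G(o,(2n,0))\le2gn$. A union bound over $x$ then gives the upper bound in part 1.

For part 3, let $e$ be the vector equal to $1/(t+1)$ at each of the $t+1$ reachable vertices at time $t$, for $t\le n$. Its squared norm is $h_n=\sum_{t\le n}1/(t+1)$, and its sum along every path is also $h_n$. Splitting $\omega$ into its components along and orthogonal to $e$ writes $M_0$ as an $N(0,h_n)$ variable plus an independent variable. Hence the density of $M_0$ is at most $h_n^{-1/2}\to0$.
\end{proof}

The next theorem bounds the power of the GLRT by a multiple of its level. The idea is that if the planted path pushes the statistic above $\tau$, then pure noise already exceeds $\tau$ from a positive fraction of the nearby starting points.

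\begin{theorem}\label{thm:power}
Let $0<\mu<\mu_*$ and $0<\beta<1-\mu/\mu_*$ be fixed, and let $\gamma$ be the path $\gamma_t=t$. Then, uniformly in $\tau$,
$$
\PP(M_\gamma>\tau)\le\beta^{-1}\,\PP(M_0>\tau)+o(1).
$$
\end{theorem}

\begin{proof}
For even $x$ put $H(x)=\omega_{(0,x)}+\max_yG((0,x),(n,y))$. This sequence is stationary, and $H(0)=M_0$.

Suppose that $d=|x-k|\le\beta k$. One can go from $(0,x)$ to $(k,k)$ by taking $d$ steps in one direction and then following a geodesic from $(d,k)$ to $(k,k)$. The weight of this route is, to first order,
$$
d\,\EE\,\omega_o+(k-d)g\ \ge\ k\big(\EE\,\omega_o+(1-\beta)\mu_*\big).
$$
Choose $\epsilon>0$ with $(1-\beta)\mu_*>\mu+2\epsilon$. Let $\mathcal{B}_K$ be the event that
$$
\omega_{(0,x)}+G((0,x),(k,k))\ \ge\ \sum_{t=0}^kY_{(t,t)}+\epsilon k
$$
for all $K\le k\le n$ and all even $x$ with $|x-k|\le\beta k$. By Lemma \ref{lem:basic}, Chernoff bounds for i.i.d.\ sums and a union bound, $\PP(\mathcal{B}_K)\to1$ as $K\to\infty$, uniformly in $n$.

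Let $\pi$ attain $M_\gamma$, and let $k$ be the last time at which $\pi_k=k$. Then $\pi$ agrees with $\gamma$ up to time $k$ and avoids it afterwards. Put $Z_K=\sum_{t<K}(Y-\omega)_{(t,t)}$, whose law does not depend on $n$. On $\mathcal{B}_K$ we have
\begin{equation}\label{eq:cases}
\begin{aligned}
M_\gamma&\le M_0+Z_K &&\text{if }k<K,\\
M_\gamma&\le H(x)-\epsilon k\quad\text{for all even $x$ with }|x-k|\le\beta k &&\text{if }k\ge K.
\end{aligned}
\end{equation}
The points $x$ in the second line make up a fraction $2\beta/(1+\beta)-O(1/k)$ of the even integers in $[0,(1+\beta)k]$. This fraction exceeds $\beta$ when $K$ is large. Consider the event
$$
\mathcal{D}=\Big\{\sup_{N\ge1}\frac1N\sum_{i=0}^{N-1}\mathbf{1}_{\{H(2i)>\tau\}}>\beta\Big\}.
$$
It contains $\{M_0>\tau\}$, as one sees by taking $N=1$. So if $\mathcal{B}_K$ occurs and $M_\gamma>\tau$, then either $\mathcal{D}$ occurs or $\tau-Z_K<M_0\le\tau$. The maximal ergodic inequality gives $\PP(\mathcal{D})\le\beta^{-1}\PP(M_0>\tau)$. By Lemma \ref{lem:basic} the other event has probability $o(1)$, uniformly in $\tau$. Let $n\to\infty$ and then $K\to\infty$.
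\end{proof}

\begin{corollary}\label{cor:minimax}
In both models:
\begin{enumerate}
\item if $\mu>\mu_*$ is fixed, then $\mathcal{R}_n(\mu)\to0$;
\item if $\mu<\mu_*$ is fixed, then $\liminf_n\mathcal{R}_n(\mu)\ge1-\mu/\mu_*$;
\item if $\mu_n\to0$, then $\mathcal{R}_n(\mu_n)\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $M_\gamma\ge\sum_{v\in\gamma}Y_v$. The law of this sum does not depend on $\gamma$, and the sum divided by $n$ tends to $\EE\,\omega_o+\mu$. Together with Lemma \ref{lem:basic} this proves part 1.

By Theorem \ref{thm:power}, a threshold of level $\alpha$ has risk at least $\alpha+(1-\alpha/\beta)_+-o(1)\ge\beta-o(1)$. This proves part 2. Part 3 follows because $\mathcal{R}_n$ is nonincreasing in $\mu$.
\end{proof}

\section{Nearly Optimal Paths in the Exponential Model}\label{sec:near}

From now on the noise is exponential. This section concerns pure noise only. We show that, up to powers of $\ell$:
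\begin{itemize}
\item a path with small deficit moves at most $L^{2/3}$ away from a straight line in time $L$ (Lemma \ref{lem:straight});
\item a given vertex is the midpoint of such a path, with duration $2R$, prescribed direction and deficit $\Delta$, with probability at most $\Delta^2R^{-2/3}$ (Theorem \ref{thm:mid});
\item this bound can be applied independently at different scales (Lemma \ref{lem:annulus}).
\end{itemize}

\subsection{Straightness}

Let $\cG$ be the event that the bounds of Theorem \ref{thm:known}(a) hold with $y=\ell$ for all pairs of vertices in $[-10n,10n]^2$. It is overwhelming, and on $\cG$ all the weights that we use are at most $2\ell$.

For $|\sigma|\le1/4$ and $v-u=(t,x)$, subtract the tangent to $\varphi$ at $\sigma$ by setting
$$
G_\sigma(u,v)=G(u,v)-t-\frac{t-\sigma x}{\sqrt{1-\sigma^2}}.
$$
The subtracted term is linear in $v-u$, so geodesics and deficits are unchanged. With $y=x-\sigma t$, on $\cG$ we have
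\begin{equation}\label{eq:parabola}
G_\sigma(u,v)\le-\frac{y^2}{4t}+\ell t^{1/3},\qquad\text{and}\qquad
G_\sigma(u,v)\ge-\frac{y^2}{t}-\ell t^{1/3}\ \text{ if }|y|\le\frac t4 .
\end{equation}
Indeed, $\varphi''\le-1$ everywhere and $\varphi''\ge-2$ on $[-\frac12,\frac12]$. If $0.98t<|x|\le t$, then the subtracted term is at least $1.75t$ while $y^2/4t\le0.4t$.

\begin{lemma}\label{lem:straight}
Assume $\cG$ and let $0\le\eta\le\ell^{-2}$. Let $\pi$ be a path in $[-10n,10n]^2$ whose slope on $[a,b]$ is $\sigma$, with $|\sigma|\le1/8$. Suppose that its deficit on every subinterval of length $L$ is at most $L^{1/3}+\eta L$. Then its slope on every subinterval of length $L\ge\ell^2$ differs from $\sigma$ by at most
\begin{equation}\label{eq:slope}
C\big(\sqrt\ell\,L^{-1/3}+\sqrt\eta\log n\big)=o(1).
\end{equation}
If $\eta=0$, then
\begin{equation}\label{eq:holder}
|\pi_t-\pi_s-\sigma(t-s)|\le\ell\,(t-s)^{2/3}\qquad\text{for all }a\le s<t\le b.
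\end{equation}
\end{lemma}

\begin{proof}
Consider a subinterval of length $L'$ on which $\pi$ runs from $u$ to $v$ with slope $\sigma'$, where $|\sigma'|\le1/4$. Let $p$ be an intermediate vertex of $\pi$, at distance $d$ from the chord in the $x$ direction. Then
$$
G_{\sigma'}(u,p)+G_{\sigma'}(p,v)\ge G_{\sigma'}(u,v)-L'^{1/3}-\eta L',
$$
so \eqref{eq:parabola} gives $d^2/4L'\le4\ell L'^{1/3}+\eta L'$. Hence the slope on any subinterval of at least half the length differs from $\sigma'$ by at most $C(\sqrt\ell\,L'^{-1/3}+\sqrt\eta)$.

Now join the given subinterval to $[a,b]$ by nested intervals of lengths $\min\{2^jL,b-a\}$, and apply this estimate from the largest interval downwards. The errors sum to at most \eqref{eq:slope}, so every slope along the way stays below $1/4$ in absolute value. This proves \eqref{eq:slope}, and also \eqref{eq:holder} when $t-s\ge\ell^2$. For shorter intervals the left side of \eqref{eq:holder} is at most $2(t-s)\le\ell(t-s)^{2/3}$.
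\end{proof}

\subsection{Passage Profiles Have Few Near-Maxima}

Fix $|\sigma|\le1/10$ and $\ell^{26}\le s\le n$, and put $w=\ell^2s^{2/3}$. In this subsection we label the vertices at times $-s$, $0$ and $s$ by their offset from the line $x=\sigma t$. Let $f(x,z)$ be the value of $G_\sigma$ from $x$ at time $-s$ to $z$ at time $0$.

Let $|\theta|\le1$. Subtracting a linear function from the walk in Theorem \ref{thm:known}(b), for a suitable $\rho$, gives a two-sided random walk $W^\theta$ with mean slope $\theta$, independent of $\omega$, such that
$$
h^\theta(z)=\max_y\{W^\theta(y)+f(y,z)\}
$$
has the same increment law as $W^\theta$. The parameter $\rho$ stays in a compact subset of $(0,1)$. By Bernstein's inequality, with overwhelming probability
\begin{equation}\label{eq:walk}
|W^\theta(y)-W^\theta(y')-\theta(y-y')|\le\ell\sqrt{|y-y'|}\qquad\text{for all }|y|,|y'|\le5n,
\end{equation}
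and the same holds for $h^\theta$.

\begin{lemma}\label{lem:modulus}
With overwhelming probability,
\begin{equation}\label{eq:modulus}
f(y,z)-f(x,z)\le\ell^5\sqrt{|y-x|}\qquad\text{for all }|x|,|z|\le w\text{ and all }y.
\end{equation}
\end{lemma}

\begin{proof}
We first bound increments in the second variable. Take $\theta=\ell^3s^{-1/3}$, and normalize $W^\theta$ to vanish at a vertex nearest to offset $0$. Assume $\cG$ and \eqref{eq:walk}, and let $|z|\le2w$. By \eqref{eq:parabola},
\begin{align*}
W^\theta(y)+f(y,z)&\le3\ell^5s^{1/3} &&\text{for all }y\le2w,\\
W^\theta(y)+f(y,z)&\ge\tfrac14\ell^6s^{1/3}-C\ell^5s^{1/3} &&\text{for }|y-z-\theta s/2|\le1.
\end{align*}
So the maximizer $y$ in $h^\theta(z)$ exceeds $2w$.

Let $|x|\le2w$ and $z<z'\le2w$. The geodesics from $y$ to $z$ and from $x$ to $z'$ must share a vertex. Exchanging their final parts gives
$$
f(x,z')-f(x,z)\le f(y,z')-f(y,z)\le h^\theta(z')-h^\theta(z)\le3\ell^4\sqrt{z'-z},
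$$
where we used $\theta\sqrt{4w}=2\ell^4$. The same argument with $-\theta$ gives the matching lower bound.

A half-turn of the lattice exchanges the two variables of $f$. It preserves $\sigma$ and the law of $\omega$, and changes only which end weight is counted. This proves \eqref{eq:modulus} for $|y|\le2w$. If $|y|>2w$, then $\sqrt{|y-x|}\ge\ell s^{1/3}$, while \eqref{eq:parabola} bounds the left side of \eqref{eq:modulus} by $4w^2/s+2\ell s^{1/3}\le5\ell^4s^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:peaks}
Let $u$ and $v$ be vertices at times $-s$ and $s$ with offsets in $[-w,w]$, and let $\Delta\ge1$. For even $|z|\le w$ put
$$
F(z)=G(u,(0,z))+G((0,z),v).
$$
With overwhelming probability, at most $\ell^{15}\Delta^2$ values of $z$ satisfy $F(z)\ge\max F-\Delta$.
\end{lemma}

\begin{proof}
{\em Step 1: comparison with a random walk.} Let $x$ be the offset of $u$, and let $\mathcal{W}$ be the event that
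$$
W^0(y)-W^0(x)\le-\ell^5\sqrt{|y-x|}\qquad\text{for all }|y-x|\le2s.
$$
We claim that $\PP(\mathcal{W})\ge e^{-\ell^{11}}$. The log-density of a step of $W^0$ is linear on both sides of a single kink, where its slope jumps by $1$, and the density is bounded. Shifting a step by $\delta$ therefore costs relative entropy at most $C\delta^2$. Lower the $j$-th step away from $x$, on each side, by $3\ell^5/\sqrt j$, and call the resulting law $\mathbb{Q}$. Its relative entropy is at most $C\ell^{10}\log n$, and $\mathbb{Q}(\mathcal{W})\ge1/2$ by \eqref{eq:walk}. The claim follows from the inequality
$$
\mathbb{Q}(\mathcal{W})\log\frac1{\PP(\mathcal{W})}\le\mathrm{KL}(\mathbb{Q}\,\|\,\PP)+\log2 .
$$

If $\mathcal{W}$ and \eqref{eq:modulus} both hold, then $h^0(z)=W^0(x)+f(x,z)$ for all $|z|\le w$. Moreover $\mathcal{W}$ is independent of $\omega$. So for every measurable set $\mathcal{S}$ of increment sequences on $[-w,w]$,
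\begin{equation}\label{eq:dominate}
\PP\big(\text{\eqref{eq:modulus} holds and the increments of }f(x,\cdot)\text{ lie in }\mathcal{S}\big)
\le e^{\ell^{11}}\,\PP\big(\text{the increments of }W^0\text{ lie in }\mathcal{S}\big).
\end{equation}

Replacing $G$ by $G_\sigma$ changes $F$ only by a constant. Add a fresh $\mathrm{Exp}(1)$ variable to the second term of $F(z)$, independently for each $z$, and call the result $F'$. With overwhelming probability $0\le F'-F\le\ell$. The second term of $F'$ is independent of the first. After a half-turn it is, up to a constant, a profile of the same kind, so it also satisfies \eqref{eq:dominate}. Hence, on an overwhelming event, the law of the increments of $F'$ is at most $e^{2\ell^{11}}$ times that of a mean-zero random walk $S$. The steps of $S$ have variance bounded below and third moment bounded above.

{\em Step 2: near-maxima of the walk.} Put $\Delta'=2\ell\Delta\ge\Delta+\ell$, $m=\lceil\Delta'^2\rceil$ and $N=\ell^{12}$, and index the sites by consecutive integers. By the Berry--Esseen theorem, $S$ rises by more than $2\Delta'$ over $m$ steps with probability at least $c$.

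For a fixed site $i_1$, let $i_{j+1}$ be the first site $i\ge i_j+m$ with $S_i\ge S_{i_1}-\Delta'$. These are stopping times. Suppose that more than $Nm$ sites are within $\Delta'$ of $\max S$, and that $i_1$ is the first of them. Each such site lies in some $[i_j,i_j+m)$, so $i_1,\ldots,i_{N+1}$ all lie in the range. For every $j\le N$ we then have
$$
S_{i_j+m}\le\max S\le S_{i_1}+\Delta'\le S_{i_j}+2\Delta'.
$$
By the strong Markov property and a union bound over $i_1$, this has probability at most $n(1-c)^N$. After multiplication by $e^{2\ell^{11}}$ this is still smaller than every power of $1/n$. Finally, $Nm\le\ell^{15}\Delta^2$.
\end{proof}

\subsection{Near-Geodesics Through a Given Vertex}

Let $p$ be a vertex at time $t$. Define $E(p,\sigma,R,\Delta)$ to be the event that
$$
G(u,p)+G(p,v)\ge G(u,v)-\Delta>-\infty
$$
for some vertices $u,v$ at times $t-R,t+R$ whose offsets from the line through $p$ with slope $\sigma$ are at most $\ell R^{2/3}$. This event depends only on the weights at times in $(t-R,t+R]$.

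\begin{theorem}\label{thm:mid}
For $|\sigma|\le1/10$, even $R\le n$ and $\Delta\ge1$,
$$
\PP\big(E(p,\sigma,R,\Delta)\big)\le\ell^{18}\Delta^2R^{-2/3}.
$$
\end{theorem}

\begin{proof}
We may assume $R>\ell^{27}$, since otherwise the bound is trivial. Put $s=R/2$. The probability does not depend on $p$, so we average over the vertices $p_z=(0,z)$ with $z$ even and $|z|\le R^{2/3}$.

Consider all geodesics that start at time $-R$ within $2\ell R^{2/3}$ of the line $x=\sigma t$ and end at some $p_z$. Let $U$ be the set of vertices that they visit at time $-s$. Define $U'$ at time $s$ in the same way, using geodesics from the $p_z$ to time $R$. The two sets are independent. Covering the endpoints by $O(\ell)$ pairs of intervals and using Theorem \ref{thm:known}(c), we get $\EE\,|U||U'|\le C\ell^2$. On $\cG$, Lemma \ref{lem:straight} shows that all vertices of $U\cup U'$ have offset at most $3\ell R^{2/3}\le w$.

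Suppose that $E(p_z,\sigma,R,\Delta)$ occurs. Join the geodesics from $u$ to $p_z$ and from $p_z$ to $v$. The resulting path has deficit at most $\Delta$, and so does its part between times $-s$ and $s$. This part runs from some $u'\in U$ to some $v'\in U'$. Hence $z$ is one of the near-maxima counted by Lemma \ref{lem:peaks} for the pair $(u',v')$.

With overwhelming probability that lemma holds for all admissible pairs at once. In that case at most $|U||U'|\ell^{15}\Delta^2$ of the events $E(p_z,\sigma,R,\Delta)$ occur. Take expectations and divide by the number of values of $z$.
\end{proof}

Let $\cG^*$ be the event that $\cG$ holds and that, for every interval of times $J\subset[0,n]$, the conditional probability of $\cG$ given the weights at times outside $J$ is at least $1/2$. By Markov's inequality, $\cG^*$ is overwhelming.

\begin{lemma}\label{lem:annulus}
Let $|\sigma|\le1/10$, and let $r,R$ be powers of two with $\ell^5\le r<R$. Let $p=(t,x)$ satisfy $|x|\le n$ and $[t-R,t+R]\subset[0,n]$. There is an event $A(p,\sigma,r,R)$ with the following properties.
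\begin{enumerate}
\item It depends only on the weights at times in $(t-R,t-r]\cup(t+r,t+R]$.
\item Its probability is at most $\ell^{21}(r/R)^{2/3}$.
\item It occurs whenever $\cG^*$ holds and some path $\pi$ on $[t-R,t+R]$ has deficit at most $r^{1/3}$ and satisfies $|\pi_{t+j}-x-\sigma j|\le\ell|j|^{2/3}$ for all $|j|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the event that $E(p,\sigma,R,7\ell r^{1/3})$ has conditional probability at least $1/2$, given the weights at times outside $J=(t-r,t+r]$. Part 1 is clear. Part 2 follows from Markov's inequality and Theorem \ref{thm:mid}.

For part 3, resample the weights at times in $J$ and write $G'$ for the new passage times. On $\cG^*$ the new environment lies in $\cG$ with probability at least $1/2$. Suppose that it does. Then $G$ and $G'$ differ by at most $2\ell L^{1/3}$ on any pair of vertices with duration $L$ and absolute slope at most $0.98$.

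Let $u,v$ be the ends of $\pi$. The slopes of $\pi$ on $[t-r,t]$, $[t,t+r]$ and $[t-R,t+R]$ are all $\sigma+o(1)$. Rerouting $\pi$ on the first two of these intervals gives
$$
G'(u,p)+G'(p,v)\ge G(u,v)-r^{1/3}-4\ell r^{1/3}.
$$
By Lemma \ref{lem:straight}, the new geodesic from $u$ to $v$ has slope $\sigma+o(1)$ on $[t-r,t+r]$. Rerouting it there gives $G(u,v)\ge G'(u,v)-2\ell(2r)^{1/3}$. So $E(p,\sigma,R,7\ell r^{1/3})$ holds in the new environment, and $A$ occurs.
\end{proof}

\section{The GLRT Against an Arbitrary Path}\label{sec:any}

A planted path raises the statistic only through its intersections with the maximizing path. The difficulty is that the maximizer is attracted to the planted path. We get around this by induction on scale. If there are few intersections on short intervals, then the maximizer is nearly a geodesic there for the pure noise. By \S\ref{sec:near}, near-geodesics rarely visit prescribed vertices.

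\subsection{The Effect of a Planted Path}

\begin{theorem}\label{thm:main}
There is a constant $C_0$ such that the following holds in the exponential model, with
$$
\Lambda_n=\exp\big(C_0\sqrt{\log n\log\log n}\big).
$$
Let $\gamma$ be any deterministic set with at most one vertex at each time, and let $\mu\le1/\Lambda_n$. Then with overwhelming probability
$$
0\le M_\gamma-M_0\le\mu\Lambda_n\,n^{1/3}.
$$
\end{theorem}

\begin{proof}
We may discard the vertices of $\gamma$ that are not on any path in $\mathcal{P}_n$. Let $B$ be the least power of two with $\log B\ge\sqrt{\log n\log\log n}$, and put
$$
q=\lceil\log n/\log B\rceil,\qquad K=\ell^{52q},\qquad k=\ell.
$$
Choose $C_0$ so that $\Lambda_n\ge\ell^2KB$.

\medskip
{\em Step 1: an event for each set of $k$ times.} Fix $0\le a<b\le n$ and $|\sigma|\le1/10$. Let $T=\{t_1<\cdots<t_k\}\subset(a,b)$ consist of times at which $\gamma$ has a vertex. Put $t_0=a$, $t_{k+1}=b$ and $d_i=t_i-t_{i-1}$.

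Run single-linkage clustering on $t_0,\ldots,t_{k+1}$. That is, start from singletons and close the gaps $d_i$ one at a time in increasing order, breaking ties by index. Let $i^*$ index the last gap closed. Call a cluster {\em interior} if it contains neither $a$ nor $b$. At most $2k$ interior clusters are formed, singletons included.

For an interior cluster $Q$, let $R_Q$ be the smaller of the two gaps bordering it. Let $r_Q$ be the largest gap inside it, with $r_Q=1$ for a singleton. Then
\begin{equation}\label{eq:telescope}
\prod_{Q\text{ interior}}\frac{r_Q}{R_Q}=\prod_{i\ne i^*}\frac1{d_i}.
\end{equation}
To see this, note that a gap joining two interior clusters appears twice in the denominator and once in the numerator. A gap joining an interior cluster to a non-interior one appears once, in the denominator. Only the last gap joins two non-interior clusters.

Let $t_Q$ be the first time in $Q$, and let $p_Q$ be the vertex of $\gamma$ at that time. Let $\hat r_Q$ be $\ell^5r_Q$ rounded up to a power of two, and let $\hat R_Q$ be $R_Q/2$ rounded down to a power of two. The sets of times
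\begin{equation}\label{eq:annuli}
(t_Q-\hat R_Q,\,t_Q+\hat R_Q]\ \setminus\ (t_Q-\hat r_Q,\,t_Q+\hat r_Q]
\end{equation}
lie in $(a,b]$, and they are pairwise disjoint. Indeed, if $Q$ and $Q'$ are disjoint, then $|t_Q-t_{Q'}|\ge\max\{R_Q,R_{Q'}\}$. If $Q'\subsetneq Q$, then $R_{Q'}\le r_Q$ and $|t_Q-t_{Q'}|\le(k-1)r_Q$, so the set for $Q'$ lies in the interval removed for $Q$.

If $\hat r_Q<\hat R_Q$, consider the radii $\hat r_Q,B\hat r_Q,B^2\hat r_Q,\ldots$, stopped at $\hat R_Q$. There are at most $q$ consecutive pairs $r<R$ among them, and each has $R\le Br$. Call $T$ {\em feasible} if $A(p_Q,\sigma,r,R)$ occurs for every such pair and every interior $Q$.

By \eqref{eq:annuli} and Lemma \ref{lem:annulus}, all of these events are independent. Those belonging to one cluster $Q$ have joint probability at most
$$
\ell^{21q}(\hat r_Q/\hat R_Q)^{2/3}\le\ell^{25q}(r_Q/R_Q)^{2/3}.
$$
This bound also holds, trivially, when $\hat r_Q\ge\hat R_Q$. By \eqref{eq:telescope},
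$$
\PP(T\text{ is feasible})\le\ell^{50qk}\prod_{i\ne i^*}d_i^{-2/3}.
$$

\medskip
{\em Step 2: few sets are feasible.} Put $L=b-a$. The set $T$ is determined by $i^*$ and the other $k$ gaps, and $\sum_{d\le L}d^{-2/3}\le3L^{1/3}$. So the expected number of feasible sets is at most $(k+1)(3\ell^{50q}L^{1/3})^k$. By Markov's inequality,
\begin{equation}\label{eq:few}
\#\{T\text{ feasible}\}<\big(KL^{1/3}/k\big)^k
\end{equation}
except with probability $(k+1)2^{-k}$. Thus, with overwhelming probability, \eqref{eq:few} holds for all $a<b$ and all $|\sigma|\le1/10$ with $\sigma(b-a)\in\mathbb{Z}$. Assume this from now on, together with $\cG^*$.

\medskip
{\em Step 3: induction on scale.} Let $\pi$ attain $M_\gamma$, and let $V(s,t)$ be the number of times in $(s,t]$ at which $\pi$ lies in $\gamma$. We have $Y\ge\omega$, and every part of $\pi$ is optimal for $Y$. Therefore
\begin{equation}\label{eq:deficit}
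\text{the deficit of $\pi$ on $[s,t]$ is at most }2\mu\ell\,V(s,t).
\end{equation}
The $\omega$-weight of $\pi$ is at least $M_0-2\mu\ell(n+1)=2n-o(n)$. By \eqref{eq:parabola} with $\sigma=0$, its slope on $[0,n]$ is $o(1)$. Apply Lemma \ref{lem:straight} with $\eta=2\mu\ell$. It shows that $\pi$ has slope $o(1)$ on every interval of length at least $\ell^2$.

We claim that
\begin{equation}\label{eq:visits}
V(s,t)\le2K(t-s)^{1/3}\qquad\text{for all }0\le s<t\le n.
\end{equation}
Suppose not, and let $[a,b]$ be a shortest interval on which this fails. Its length $L$ exceeds $2K\ge\ell^2$, so the slope $\sigma$ of $\pi$ on $[a,b]$ satisfies $|\sigma|\le1/10$. By minimality, $V(s,t)\le3K(t-s)^{1/3}$ on every subinterval of $[a,b]$, including $[a,b]$ itself. By \eqref{eq:deficit}, the deficit on such a subinterval is at most
$$
6\mu\ell K(t-s)^{1/3}\le\Big(\frac{t-s}{2B}\Big)^{1/3}.
$$
So \eqref{eq:holder} holds on $[a,b]$. Moreover, the deficit on a subinterval of length $2R$ is at most $r^{1/3}$ whenever $R\le Br$.

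Part 3 of Lemma \ref{lem:annulus} now shows that every set of $k$ times in $(a,b)$ at which $\pi$ lies in $\gamma$ is feasible. The number of such times is some $V\ge V(a,b)-1\ge KL^{1/3}\geq k$. Hence at least $\binom Vk\ge(KL^{1/3}/k)^k$ sets are feasible. This contradicts \eqref{eq:few} and proves \eqref{eq:visits}.

Finally, $M_\gamma-M_0\le2\mu\ell\,(V(0,n)+1)\le\mu\Lambda_nn^{1/3}$.
\end{proof}

\subsection{Consequences for the Risk}

\begin{corollary}\label{cor:bayes}
In the exponential model, suppose that $\mu_n\Lambda_n\to0$. This holds, for example, if $\mu_n=n^{-\delta}$ with $\delta>0$. Then
$$
\max_{\gamma\in\mathcal{P}_n}\ \sup_\tau\ \big\{\PP(M_\gamma>\tau)-\PP(M_0>\tau)\big\}\to0 .
$$
Consequently $\mathcal{R}_n^{\Pi_n}(\mu_n)\to1$ for every sequence of priors $\Pi_n$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the difference is at most $\PP(\tau-\mu_n\Lambda_nn^{1/3}<M_0\le\tau)+o(1)$. By Theorem \ref{thm:known}(d), this tends to $0$ uniformly in $\tau$.
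\end{proof}

Thus, under the uniform prior with $\mu_n=n^{-\delta}$ and $0<\delta<1/4$, the GLRT is powerless, while the test of \cite{ACHZ} that sums over a strip is powerful. We can also sharpen Corollary \ref{cor:minimax} to a zero--one law.

\begin{corollary}
In the exponential model, $\mathcal{R}_n(\mu)\to1$ for every fixed $\mu<1$, and $\mathcal{R}_n(\mu)\to0$ for every fixed $\mu>1$.
\end{corollary}

\begin{proof}
Only the first statement needs proof. We use the notation of Theorem \ref{thm:power}. With overwhelming probability, $H(x)\le H(0)+2\ell^5\sqrt x$ for all even $0<x\le n+1$. For $x>n^{2/3}$ this follows from \eqref{eq:parabola}. For smaller $x$, \eqref{eq:parabola} shows that the path attaining $H(x)$ ends within $\ell^2n^{2/3}$ of $0$, and we apply Lemma \ref{lem:modulus} with $\sigma=0$ and $s=n$.

Taking $|x-k|\le1$ in \eqref{eq:cases} now gives $M_\gamma-M_0\le Z_K+O(\ell^{10})$ on $\mathcal{B}_K$. This is $o(n^{1/3})$ in probability, so Theorem \ref{thm:known}(d) completes the proof.
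\end{proof}

\subsection{Comparison with Results of \cite{SSZ}}\label{sec:compare}

In the slow bond problem $\gamma$ is the line $x=0$. Let $g(\mu)=\lim_n\EE\,M_\gamma/n$ be its time constant. It is known that $g(\mu)>2$ for every $\mu>0$ \cite{BSS}, and that $g(\mu)-2=O(\mu^A)$ for every $A$ as $\mu\to0$ \cite{SSZ}. Theorem \ref{thm:main} goes further in two ways. It allows a defect of arbitrary shape, as the detection problem requires. It also gives an explicit rate.

\begin{corollary}
For all sufficiently small $\mu$,
$$
g(\mu)-2\le\exp\Big(-c\,\frac{\log^2(1/\mu)}{\log\log(1/\mu)}\Big).
$$
\end{corollary}

\begin{proof}
Let $n$ be the largest integer with $\mu\Lambda_n\le1$. Then $\log n\ge c\log^2(1/\mu)/\log\log(1/\mu)$. Cut time into blocks $(jn,(j+1)n]$.

Let $X_j$ be the largest $Y$-weight of a path across block $j$ that starts with $|x|\le n$. Apply Theorem \ref{thm:main} at each starting point. With overwhelming probability $X_j\le2n+3\ell n^{1/3}$. Also $X_j$ is at most twice a sum of $O(n^2)$ weights, so $\EE(X_j-2n)_+\le C\ell n^{1/3}$.

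Let $D_j$ be the supremum of $(G(u,v)-2t-\sqrt t)_+$ over all $u=(jn,x)$ with $|x|\le2n$ and all $v$ that are $t\ge n$ time steps later. By Theorem \ref{thm:known}(a), $\EE D_j\le1$.

Now take any path from $o$. A block that it enters with $|x|\le n$ contributes at most $2n+(X_j-2n)_+$. A maximal run of other blocks starts with $|x|\le2n$ and avoids $\gamma$. If this run starts at block $j$ and has duration $t$, it contributes at most $2t+t/\sqrt n+D_j$. Summing and taking expectations gives $g(\mu)\le2+Cn^{-1/2}$.
\end{proof}

\section{Conclusions and Future Directions}

We have shown that scanning for the best path is far from optimal on the planar lattice. In the worst case, the GLRT needs a planted path as heavy per step as the best path in pure noise. With exponential noise, no choice of path or prior lets it detect a polynomially small signal.

Two questions remain. First, our Bayesian result relies on Theorem \ref{thm:known}, whose analogues we do not have for Gaussian weights. Second, in the exponential model we have placed the threshold of the GLRT under the uniform prior between $1/\Lambda_n$ and a constant. This determines its exponent but not its exact order. Our proof loses a power of $\log n$ at each of $q$ scales, and avoiding this repeated loss is the natural route to a polylogarithmic bound.

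\end{document}
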